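\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\EXPS}{\textsc{ExpSpace}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\leg}{\mathit{leg}}
\newcommand{\summ}{\mathit{sum}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Reachability Analysis of Write-bounded Automata\\ on Context-free Graph Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state machines that walk on a graph and communicate through Boolean registers at its nodes give a model of concurrent computation over linked structures. Its verification problem asks whether the machines can cover a given configuration on some graph generated by a grammar. Dimitrova and Majumdar proved this problem decidable for series-parallel grammars when the numbers of machines, reversals and registers are all bounded. We show that it suffices to restrict how registers are \emph{changed}. A bounded number of registers may be changed freely. The others may be changed only during a bounded number of traversals, which pass each node a bounded number of times. Under this restriction the problem is decidable for all hyperedge-replacement grammars, with no bound on the numbers of machines, reversals or registers. We also classify every combination of the three original bounds, for grammars of acyclic graphs and bounds written in unary. With a given number of machines, either of the other two bounds, or both, makes the problem \EXP-complete. With arbitrarily many machines, the problem is \EXPS-complete if registers are bounded. Otherwise it is undecidable, even for a fixed one-way machine with three states.
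\end{abstract}

\section{Introduction}

In the automata-theoretic approach to verification, the structures on which a system operates form a language, and correctness is expressed as an emptiness problem. For machines with several heads or with writable storage, emptiness is usually undecidable. One therefore looks for restrictions on runs that restore decidability and exclude as few behaviors as possible.

Dimitrova and Majumdar~\cite{DM15,DM18} applied this approach to graphs. In their model, a grammar generates a family of series-parallel graphs, and $m$ copies of a finite-state machine move along the edges in both directions. When a machine leaves a node, it atomically reads and writes a Boolean register at that node. Reachability is undecidable in general. Their main theorem makes it decidable when $m$ is given, each machine reverses direction at most $r$ times, and at most $k$ nodes have a register. The conclusion of~\cite{DM15} raises three questions: the complexity of this problem, its extension to arbitrarily many machines, and its extension to other graph grammars.

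In this paper we prove a stronger decidability theorem and answer the three questions. We call a run \emph{$(k,t)$-write-bounded} if, apart from $k$ nodes, registers change only during $t$ traversals that together leave each node at most $t$ times. Reading is unrestricted, and may be interleaved with these traversals in any way. We show that reachability along such runs is decidable for every hyperedge-replacement grammar, both for a given and for an arbitrary number of machines (Theorem~\ref{thm:main}). Runs with $k$ registers are write-bounded. So are reversal-bounded runs of $m$ machines on acyclic graphs. Hence \emph{either one} of the two restrictions of~\cite{DM15} already gives decidability for a given number of machines. We then determine the decidability and the exact complexity for each combination of bounds on machines, reversals and registers, for grammars of acyclic graphs and unary bounds (Theorem~\ref{thm:table}). In particular, the problem solved in~\cite{DM15} is \EXP-complete.

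The main step is to replace a write-bounded run by one that takes a bounded number of steps at each node. The difficulty is that a machine traveling between two of the $k$ special nodes reads registers that other machines are changing. Its journey is possible only at certain times, so it cannot be treated as an atomic transition. However, a machine that \emph{departed earlier} by the same transition can take over the journey, by waiting for the original times. We show that this exchange is enough to shorten the run, by an induction modeled on Rackoff's bound for Petri net coverability~\cite{Rackoff}. The shortened runs are then found by a fixed-point computation over the grammar.

\paragraph{Other Related Work}
The closest earlier work is~\cite{DM15} and its journal version~\cite{DM18}, whose decidability result also assumes both bounds. Madhusudan and Parlato~\cite{MP} explain many decidability results for automata with storage through bounded tree width, and~\cite{DM15} already suggests trying their technique on this model. Our fixed-point computations use the standard method of evaluating a graph grammar in a finite algebra~\cite{CE}. The information they record adapts crossing sequences~\cite{Hennie} and Shepherdson's tables for two-way automata~\cite{Shep}. Bounds on the number of visits to a tape cell were studied by Greibach~\cite{Greibach}. In our setting such a bound is derived, not assumed.

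Counting identical processes by Petri net tokens goes back to German and Sistla~\cite{GS}. Esparza, Ganty and Majumdar~\cite{EGM} study arbitrarily many processes that share a register without atomic read-write operations. Bozga, Iosif, Sangnier and Villani~\cite{BISV} consider stationary processes on networks generated by hyperedge replacement. They give an over-approximation by Petri nets and a decidable class of pebble-passing systems. Our undecidability result is a reduction from a theorem of Schmitz and Zetzsche~\cite{SZ}.

\section{Graph-grammar Transition Systems}

We recall the model of~\cite{DM15}, with more general grammars. We write $\mathbb B=\{0,1\}$.

\subsection{Hyperedge-replacement grammars}

A \emph{graph} $G=(N,E,X)$ over an alphabet $\Sigma$ has a finite set $N$ of nodes, a finite multiset $E$ of edges from $N\times N\times\Sigma$, and a nonempty list $X$ of distinct \emph{external} nodes. The first external node is the \emph{source} $n_b$. Nodes outside $X$ are \emph{internal}.

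\begin{definition}[HR grammar]
A \emph{hyperedge-replacement (HR) grammar} $\mc G$ has finitely many variables, each with a positive arity, a start variable $v_0$, and finitely many rules
$v\to(K,(v_1,X_1),\ldots,(v_s,X_s))$ with $s\ge0$. Here $K$ is a graph with $\mathit{arity}(v)$ external nodes, and $X_i$ is a list of $\mathit{arity}(v_i)$ distinct nodes of $K$.
\end{definition}

The graph $K[G_1,\ldots,G_s]$ is obtained from disjoint copies of $K,G_1,\ldots,G_s$ by fusing the external nodes of each $G_i$ with $X_i$. Its external nodes are those of $K$. The languages $\mc L(v)$ are the least sets such that, for every rule, $K[G_1,\ldots,G_s]\in\mc L(v)$ whenever $G_i\in\mc L(v_i)$ for all $i$. We put $\mc L(\mc G)=\mc L(v_0)$.

The \emph{series-parallel graph grammars} (SPGGs) of~\cite{DM15} are the HR grammars in which all arities are two and each rule forms a single edge, a series composition $v_1\cdot v_2$, or a parallel composition $v_1\parallel v_2$. They generate only \emph{acyclic} graphs, that is, graphs without directed cycles.

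\subsection{Machines and runs}

A \emph{machine} is a tuple $\mc M=(Q,q^0,\Sigma,\delta)$ with a finite set $Q$ of states, an initial state $q^0$, and transitions
$\delta\subseteq Q\times(\Sigma\times\{1,-1\})\times\mathbb B\times Q\times\mathbb B$.
The transition $\tau=(q,(\sigma,d),b,q',b')$ leads from $q$ to $q'$, has direction $d$, reads $b$ and writes $b'$. We write $x\xrightarrow{\tau}y$ if $d=1$ and $(x,y,\sigma)\in E$, or $d=-1$ and $(y,x,\sigma)\in E$.

A \emph{configuration} of $m$ copies of $\mc M$ on $G$ assigns a node and a state to each machine, and a value in $\mathbb B$ to the register of each node. Initially all machines are at $n_b$ in state $q^0$ and all registers hold $0$. Suppose that a machine is at $x$ in state $q$, the register of $x$ holds $b$, and $x\xrightarrow{\tau}y$ for $\tau$ as above. The machine may then take a \emph{step at $x$}: it sets that register to $b'$, moves to $y$, and enters $q'$. The step is \emph{modifying} if $b\ne b'$. A \emph{run} is a finite sequence of steps from the initial configuration. Machines are interleaved arbitrarily, so a machine may wait at a node for any length of time.

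\subsection{Configuration properties and verification problem}

An \emph{atom} is a nonempty list $(Q_1,\ldots,Q_s)$ of subsets of $Q$. It holds if some node contains $s$ distinct machines whose states lie in $Q_1,\ldots,Q_s$, respectively. The atoms of~\cite{DM15} are those made of singletons, and our lower bounds use only these. A \emph{configuration property} $F$ is a positive Boolean combination of atoms, and $|F|$ is its length. If a configuration satisfies $F$, there are at most $|F|$ machines whose nodes and states alone guarantee $F$. We call them \emph{witnesses}.

The \emph{verification problem} takes $\mc G$, $\mc M$, $F$ and $m\in\{1,2,\ldots\}\cup\{*\}$. It asks whether some run of $m$ machines on some graph in $\mc L(\mc G)$ \emph{reaches} $F$, meaning that its last configuration satisfies $F$. For $m=*$, the run may use any finite number of machines. The problem is undecidable for SPGGs and given $m$~\cite[Proposition~1]{DM15}.

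\subsection{Bounded verification problems}\label{sec:bounded}

Each bounded version of the problem asks for a run of a restricted kind. The bounds are part of the input. All numbers, including $m$, are written in unary.

\paragraph{Reversal bound.}
A run is \emph{$r$-reversal-bounded} if the direction changes at most $r$ times in the sequence of steps of each machine.

\paragraph{Register bound.}
A run is \emph{$k$-register-bounded} if its modifying steps occur at no more than $k$ nodes. All steps at other nodes then read and write $0$, which is how~\cite{DM15} treats nodes without a register.

\paragraph{Write bound.}
Suppose that some steps of a run are \emph{marked}. A \emph{burst} is a maximal block of marked steps in the sequence of steps of one machine. Other machines may move during a burst.

\begin{definition}[Write-bounded run]
A run is \emph{$(k,t)$-write-bounded} if its steps can be marked so that
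\begin{compactitem}
\item[(B1)] there are at most $t$ bursts in total;
\item[(B2)] at most $t$ marked steps occur at each node;
\item[(B3)] unmarked modifying steps occur at no more than $k$ nodes.
\end{compactitem}
\end{definition}

The $(k,0)$-write-bounded runs are exactly the $k$-register-bounded ones. On an acyclic graph, a machine with at most $r$ reversals takes at most $r+1$ steps at each node. Marking all steps therefore shows that an $r$-reversal-bounded run of $m$ machines on such a graph is $(0,m(r+1))$-write-bounded.

\begin{example}
Let one machine traverse a path once and write a bit at every node after the source. Meanwhile, let any number of other machines walk back and forth, read these bits as they appear, and repeatedly acquire and release a lock stored at the source. Marking the steps of the first machine shows that all these runs are $(1,1)$-write-bounded. They obey no common bound on machines, reversals or registers.
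\end{example}

We can now state our results.

\begin{theorem}\label{thm:main}
The write-bounded verification problem is decidable for HR grammars. It is in $2$-\EXP{} for given $m$ and in $3$-\EXP{} for $m=*$. If $k=0$, it is \EXP-complete in both cases.
\end{theorem}

\begin{theorem}\label{thm:table}
For SPGGs, and also for HR grammars that generate only acyclic graphs, the verification problem has the following complexity.
\begin{center}\upshape
\begin{tabular}{l|l|l}
Bounds imposed & $m$ given & $m=*$\\\hline
reversals and registers & \EXP-complete & \EXPS-complete\\
registers only & \EXP-complete & \EXPS-complete\\
reversals only & \EXP-complete & undecidable, even for $r=0$\\
none & undecidable~\cite{DM15} & undecidable
\end{tabular}
\end{center}
The first two rows hold for arbitrary HR grammars as well.
\end{theorem}

The main theorem of~\cite{DM15} is the decidability of the upper left entry.

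\smallskip\noindent\textit{Remark.}
An SPGG may also prescribe where the registers are, as in~\cite[Example~3]{DM15}. To express this, let variables and edge labels record which of their two endpoints have a register, and forbid modifying steps at other nodes. We do not treat the variants with access to remote registers that are mentioned in~\cite{DM15}.

\section{Properties of Write-Bounded Runs}\label{sec:runs}

In this section we show that a write-bounded run reaching $F$ can be replaced by one with boundedly many steps at each node. The argument applies to every graph. We first prove two lemmas on an abstraction of runs.

\subsection{Shortening schedules}

Fix a finite nonempty set $C$. A \emph{schedule} $(S,Z,A)$ consists of the following.
\begin{compactitem}
\item A finite nonempty set $S$ of integers, called \emph{events}. Each event $s$ has a \emph{type} and values $\pre(s),\post(s)\in C$. If $s'$ is the next event after $s$, then $\post(s)=\pre(s')$.
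\item A set $Z\subseteq S$ of \emph{protected} events, containing $\min S$ and $\max S$.
\item A set $A$ of \emph{arcs} $(i,j)\in S^2$ with $i<j$. We call $i$ the tail and $j$ the head. No two arcs have the same tail or the same head.
\end{compactitem}
The type of an arc is the type of its tail. An arc is \emph{free} if its tail is not protected. For $T\in S$ and a type $p$, let $w_p(T)$ be the number of free arcs $(i,j)$ of type $p$ with $i\le T<j$.

A \emph{reduction} of $(S,Z,A)$ is a schedule $(S',Z,A')$ with $S'\subseteq S$, whose events keep their types and values, such that
\begin{compactitem}
\item[(R1)] the heads of $A'$ are exactly the heads of $A$ that lie in $S'$;
\item[(R2)] if $(i,j)\in A$, $(i',j)\in A'$ and $i'\neq i$, then $i'<i$, the events $i$ and $i'$ have the same type, and neither is protected.
\end{compactitem}
Intuitively, an arc is a journey, and (R2) lets it be taken over by a machine that departed earlier. A reduction of a reduction is a reduction.

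\begin{lemma}\label{lem:width}
If the free arcs have at most $\nu$ types and $w_p(T)\le W$ for all $p$ and $T$, then the schedule has a reduction with at most $|Z|\,|C|\,(W+1)^\nu$ events.
\end{lemma}

\begin{proof}
Suppose that $T<T'$ are events such that $(T,T']$ contains no protected event, $\post(T)=\post(T')$, and $w_p(T)=w_p(T')$ for all $p$. Call an arc $(i,j)$ \emph{entering} if $i\le T<j\le T'$, and \emph{leaving} if $T<i\le T'<j$. All leaving arcs are free. For each $p$, the equality $w_p(T)=w_p(T')$ gives a bijection between the free entering arcs and the leaving arcs of type $p$.

Delete the events in $(T,T']$ and all arcs incident with them. For each entering arc $(i,j)$ paired with a leaving arc $(i',j')$, add the arc $(i,j')$. The result is a reduction, and the numbers $w_p$ are unchanged at the remaining events.

Repeat this until no such $T,T'$ exist. Split the remaining events into $|Z|$ intervals, each starting with a protected event. Within an interval the tuples $(\post(T),(w_p(T))_p)$ are distinct, which gives the bound.
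\end{proof}

The next lemma removes the dependence on $W$. As in Rackoff's argument~\cite{Rackoff}, a type can be disregarded once it has accumulated in sufficient quantity.

\begin{lemma}\label{lem:rackoff}
Let $z\ge2$, $\ell_0=z|C|$, and $\ell_\nu=\ell_{\nu-1}^{\,2\nu+3}$ for $\nu\ge1$. If $|Z|\le z$ and the free arcs have at most $\nu$ types, then the schedule has a reduction with at most $\ell_\nu$ events.
\end{lemma}

\begin{proof}
We use induction on $\nu$. The case $\nu=0$ follows from Lemma~\ref{lem:width}. Let $\nu\ge1$ and $W=\ell_{\nu-1}$, so that $W\ge z|C|\ge2$. If all numbers $w_p(T)$ are below $W$, Lemma~\ref{lem:width} gives a reduction with at most $W^{\nu+1}$ events.

Otherwise, let $T$ be the least event with $w_p(T)\ge W$ for some $p$, and fix this $p$. Each event is the tail of at most one arc. Hence $w_p(T)=W$, and $w_{p'}(U)\le W$ for all types $p'$ and events $U\le T$. Also $T<\max S$. Put $S_1=\{s\in S\mid s\le T\}$ and $S_2=S\setminus S_1$.

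\emph{The suffix.} Let $Z_2=(Z\cap S_2)\cup\{\min S_2\}$. Since $\min S\in Z\setminus S_2$, we have $|Z_2|\le z$. Let $A_2$ consist of the arcs with both ends in $S_2$, except those of type $p$ whose tail is outside $Z$. The free arcs of $(S_2,Z_2,A_2)$ have at most $\nu-1$ types. By induction there is a reduction $(S_2',Z_2,A_2')$ with $|S_2'|\le W$.

\emph{The missing arcs.} Let $J$ be the set of events of $S_2'$ that are heads in $A$ but not in $A_2$. We define an injection $g:J\to S_1$. Let $j\in J$ and $(i,j)\in A$. If $i\le T$, put $g(j)=i$. For the remaining $j$, the arc $(i,j)$ is free and has type $p$. For these, choose distinct and not yet used values $g(j)$ among the tails of the $W$ arcs counted by $w_p(T)$. There are enough of them because $|J|\le W$.

\emph{The prefix.} Let $Z_1=(Z\cap S_1)\cup g(J)\cup\{T\}$. Since $\max S\in Z\setminus S_1$, we have $|Z_1|\le z+W$. Let $A_1$ consist of the arcs with both ends in $S_1$. Lemma~\ref{lem:width} gives a reduction $(S_1',Z_1,A_1')$ of $(S_1,Z_1,A_1)$ with
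\[
|S_1'|\le(z+W)\,|C|\,(W+1)^\nu\le (W+W^2/2)\,W^{2\nu}\le W^{2\nu+2}.
\]
Every event of $g(J)$ is the tail in $A$ of an arc with head in $S_2$, so it is not a tail in $A_1$. As it lies in $Z_1$, by (R1) and (R2) it is not a tail in $A_1'$ either.

Now let $S'=S_1'\cup S_2'$ and $A'=A_1'\cup A_2'\cup\{(g(j),j)\mid j\in J\}$. Tails are distinct, and so are heads. The values of consecutive events agree, because both $T$ and $\min S_2$ were retained. Thus $(S',Z,A')$ is a schedule, and it satisfies (R1) by the choice of $J$. The arcs of $A_1'\cup A_2'$ satisfy (R2) because $Z\subseteq Z_1\cup Z_2$. If $j\in J$, $(i,j)\in A$ and $g(j)\ne i$, then $g(j)\le T<i$, both events have type $p$, and neither lies in $Z$. So we have a reduction with at most $W^{2\nu+2}+W\le\ell_\nu$ events.
\end{proof}

\subsection{Bounding the number of steps at a node}

Fix $\mc M$, $F$, $k$, $t$ and a number $m$ of machines. Let $C=\mathbb B^k$, $z=kt+t+|F|+2$ and $\nu=k|\delta|$, and define
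\begin{equation}\label{eq:B}
\ell=\min\{\ell_\nu,\ z\,2^k(m+1)^\nu\},\qquad B=\ell+t+2(\ell+z)|Q|.
\end{equation}
Let $\rho$ be a $(k,t)$-write-bounded run of $m$ machines on a graph $G$ that reaches $F$. Fix a marking that satisfies (B1)--(B3), and fix witnesses for $F$. The at most $k$ nodes at which $\rho$ has unmarked modifying steps are called \emph{hubs}. A \emph{hub step} is any step at a hub.

\begin{proposition}\label{prop:hubs}
Some run of $m$ machines on $G$ reaches $F$, has at most $\ell$ hub steps, and has a marking that satisfies (B1) and (B2) and leaves modifying steps unmarked only at hubs.
\end{proposition}

\begin{proof}
We may assume that $\rho$ has a hub step. We identify each step with its \emph{time}, its position in $\rho$. Cut the sequence of steps of each machine just before each of its hub steps, and call the pieces \emph{legs}. The first piece, which may be empty, is the \emph{initial leg} of the machine. The piece that starts with the hub step $i$ is $\leg(i)$. A leg is \emph{essential} if it contains a marked step or is the last leg of a witness.

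\emph{The schedule.} Let $S$ be the set of hub steps. The type of a hub step is the pair of its node and its transition. Its values $\pre$ and $\post$ are the contents of the hub registers before and after it, padded to $k$ bits. Let $(i,j)\in A$ if $i$ and $j$ are successive hub steps of one machine. Let $Z$ consist of $\min S$, $\max S$, and all $i$ for which $\leg(i)$ is essential.

If $\leg(i)$ contains a marked step, then $i$ is marked or a burst starts in $\leg(i)$. The first case occurs at most $kt$ times and the second at most $t$ times. Hence $|Z|\le z$. There are at most $\nu$ types, and $w_p(T)\le m$ always. By Lemmas~\ref{lem:width} and~\ref{lem:rackoff}, there is a reduction $(S',Z,A')$ with $|S'|\le\ell$.

\emph{The new run.} Every machine first performs its own initial leg. The arcs of $A'$ partition $S'$ into maximal chains $s_1<\cdots<s_u$ with $u\ge1$. By (R1), $s_1$ is not a head in $A$, so it is the first hub step of some machine in $\rho$. We assign the chain to this machine. Distinct chains get distinct machines. For $h<u$, let $i_h$ be the event with $(i_h,s_{h+1})\in A$, which exists by (R1). After its initial leg, the machine performs
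\begin{compactitem}
\item for $h=1,\ldots,u-1$, the leg $\leg(i_h)$, with its first step moved from time $i_h$ to time $s_h$;
\item then the whole of $\leg(s_u)$ if $s_u\in Z$, and only the step $s_u$ otherwise.
\end{compactitem}
All other steps that are performed keep their times. Machines without a chain stop after their initial leg.

By (R2), $s_h\le i_h$, and these two steps have the same node and transition. The leg $\leg(i_h)$ ends before time $s_{h+1}$, at the node and in the state from which $s_{h+1}$ is taken. So each machine follows edges of $G$ with matching states and at increasing times.

By (R2) again, $s_h=i_h$ whenever one of them lies in $Z$. Consequently, for each $i\in Z$ the leg $\leg(i)$ is performed exactly once, in full and at its original times. The same holds for initial legs, and hence for all essential legs. Each other leg is used as some $\leg(i_h)$ at most once. The hub steps of the new run occupy exactly the times in $S'$, and no two steps share a time.

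\emph{Register values.} The hub step at time $s\in S'$ has the type of $s$. The values of consecutive events of $S'$ agree, and $\min S'=\min S$. Therefore every hub step reads the correct value. Every modifying step of $\rho$ outside the hubs is marked, so it lies in an essential leg and is retained at its original time. Thus each register outside the hubs has, at every time, the same value as in $\rho$, and the remaining steps also read correct values.

\emph{Marks and target.} Mark the same steps as in $\rho$. Then (B2) holds, and unmarked modifying steps occur only at hubs. Consider two marked steps that are successive steps of one machine in $\rho$. Either they lie in one leg, or the second is a hub step $j\in Z$. In the new run, the leg that leads to $j$ is the one that led to $j$ in $\rho$. In both cases the two steps remain successive steps of one machine. So no burst is split, and (B1) holds.

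Finally, a witness without hub steps behaves as before. If the last leg of a witness is $\leg(i)$, then $i\in Z$ is not a tail in $A$, hence not in $A'$. So $i$ ends a chain, and the machine of this chain ends at the node and in the state of the witness. Distinct witnesses give distinct machines. Hence the new run reaches $F$.
\end{proof}

\begin{proposition}\label{prop:visits}
Some $(k,t)$-write-bounded run of $m$ machines on $G$ reaches $F$ and has at most $B$ steps at each node.
\end{proposition}

\begin{proof}
Take the run from Proposition~\ref{prop:hubs} and fix witnesses for it. Call a step \emph{quiet} if it is unmarked and is not a hub step. Quiet steps are not modifying, so deleting them does not affect any register. If a machine is not a witness and has only quiet steps, delete all its steps. At most $\ell+t+|F|$ machines still move.

A \emph{stretch} is a maximal block of quiet steps in the sequence of steps of one machine. A stretch starts that sequence, follows a hub step, or follows a burst. So there are at most $(\ell+t+|F|)+\ell+t\le2(\ell+z)$ stretches. Suppose that two steps of a stretch are taken at the same node from the same state. Delete the first of them and the steps of the stretch between them, and let the machine wait instead. This preserves (B1)--(B3) and the last configuration.

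When no such pair remains, each stretch has at most $|Q|$ steps at any node. A hub has at most $\ell$ steps, and every other node has at most $t+2(\ell+z)|Q|$.
\end{proof}

\section{Decision Algorithms}\label{sec:algorithm}

\subsection{Overview of the algorithms}

We give two algorithms. The first searches for runs with a bounded number of steps at each node. Together with Proposition~\ref{prop:visits}, it solves the write-bounded problem. The second applies to register-bounded runs, where journeys between registers can be made atomic, and yields the optimal bounds for that case. Both compute a finite set of descriptions for each variable of the grammar. Throughout, $n$ denotes the size of the input.

\subsection{Runs with boundedly many steps at each node}

\begin{proposition}\label{prop:fragments}
Given an HR grammar $\mc G$, a machine $\mc M$, a property $F$ and numbers $m,k,t,B$, one can decide in time $2^{\mathrm{poly}(n,m,B)}$ whether, on some graph in $\mc L(\mc G)$, some $(k,t)$-write-bounded run of $m$ machines with at most $B$ steps at each node reaches $F$.
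\end{proposition}

\begin{proof}
A \emph{visit} is located at a node and is either a \emph{step}, labeled by a transition and possibly marked, or a \emph{halt}, labeled by a state. The state of a step is the state from which its transition leads. A \emph{fragment} on a graph $G$ is a finite linearly ordered set of visits, together with a set of \emph{links} between visits, such that the following hold.
\begin{compactitem}
\item[(F1)] If $(e,e')$ is a link from a visit at $x$ to a visit at $y$, then $e<e'$, the visit $e$ is a step, its transition $\tau$ leads to the state of $e'$, and $x\xrightarrow{\tau}y$. Each visit has at most one incoming and at most one outgoing link.
\item[(F2)] Each node has at most $B$ steps, at most $t$ marked steps, and at most $m$ halts. Its first step reads $0$, and each later step reads what the previous one wrote.
\item[(F3)] At internal nodes, every visit has an incoming link and every step has an outgoing link.
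\item[(F4)] At most $t$ links are \emph{closing}, that is, lead from a marked step to a visit that is not a marked step. At most $k$ nodes have an unmarked modifying step.
\end{compactitem}
A fragment is \emph{accepting} if every step has an outgoing link, exactly $m$ visits have no incoming link, these $m$ visits are at $n_b$ and have state $q^0$, and the halts, read as machines, satisfy $F$.

The links of an accepting fragment form $m$ chains, each ending in a halt. Regard each chain as a machine and execute the steps in the given order. This gives a run whose final nodes and states are described by the halts, and whose bursts correspond to the closing links. Conversely, a run of the required kind gives an accepting fragment when one halt per machine is appended. So it suffices to search for an accepting fragment.

\emph{Interfaces.} The \emph{interface} of a fragment records
\begin{compactitem}
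\item the ordered list of visits at external nodes, each with its label, the position of its node in $X$, and two bits telling whether it has an incoming and an outgoing link;
\item the number of closing links, and the number of internal nodes with an unmarked modifying step;
\item the atoms of $F$ that are satisfied by the halts at some internal node.
\end{compactitem}
By (F3), the interface determines whether the fragment is accepting.

A \emph{plan} for a rule $v\to(K,(v_1,X_1),\ldots,(v_s,X_s))$ consists of an ordered set of visits and links on $K$ that satisfies (F1) and (F2), and of interfaces $I_1,\ldots,I_s$. The visits listed in $I_i$ must be exactly the visits at $X_i$, in the same order. When the links on $K$ are counted together with those recorded by the bits of the $I_i$, no visit may have two incoming or two outgoing links, and (F3) must hold at the internal nodes of $K$. Finally, the counts on $K$ plus those recorded in the $I_i$ must satisfy (F4). A plan determines an interface for $v$: keep the visits at external nodes of $K$ with their combined bits, and combine the counts and atoms of the $I_i$ with those of the links and internal nodes of $K$.

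We claim that the interfaces of fragments on $K[G_1,\ldots,G_s]$ are exactly those determined by plans in which each $I_i$ is the interface of a fragment on $G_i$.

Given a fragment on the composed graph, choose for each link one edge that justifies it in (F1). This assigns the link to $K$ or to one $G_i$. Every link incident with an internal node of $G_i$ is assigned to $G_i$. Hence the visits on $G_i$ and the links assigned to it form a fragment. Their interfaces and the part on $K$ form the required plan.

Conversely, take a plan and fragments on the $G_i$ with interfaces $I_i$. Identify the shared visits and take the union of the links. The order on $G_i$ agrees with the order of the plan on shared visits, and different $G_i$ share only visits on $K$. We can therefore insert the internal visits of $G_1,\ldots,G_s$, one graph at a time, into the order of the plan, and obtain a linear order that extends all the given orders. Every link lies in one piece, and so do all visits at any one node. With the requirements on plans, this gives (F1)--(F4) and proves the claim.

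\emph{Computation.} By the claim, the sets of interfaces of fragments on graphs in $\mc L(v)$ are the least sets closed under plans. An interface or a plan is described by $\mathrm{poly}(n,m,B)$ bits. So these sets can be computed by iteration in the stated time. It remains to test whether the set for $v_0$ contains an accepting interface.
\end{proof}

\subsection{Petri nets for register-bounded runs}

\begin{proposition}\label{prop:registers}
For HR grammars, the register-bounded verification problem is in \EXP{} for given $m$, and in \EXPS{} for $m=*$.
\end{proposition}

\begin{proof}
Let $D$ be a set of nodes of $G$ that contains the external nodes. A \emph{$D$-walk} is a sequence
$x_0\xrightarrow{\tau_1}x_1\cdots\xrightarrow{\tau_u}x_u$ with $u\ge1$ and matching states, such that $x_0,x_u\in D$, the nodes $x_1,\ldots,x_{u-1}$ lie outside $D$, and $\tau_2,\ldots,\tau_u$ read and write $0$. The \emph{summary} $\summ(G,D)$ consists of $D$, the list of external nodes, and the following triples:
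\begin{compactitem}
\item $(x,\tau,(y,q))$, if some $D$-walk starts at $x$ with $\tau$ and ends at $y$ in state $q$;
\item $(x,\tau,\bot)$, if $x\in D$ and $x\xrightarrow{\tau}y$ for some node $y$.
\end{compactitem}
Call $D$ \emph{small} if it has at most $k+|F|$ internal nodes.

\emph{The net.} A summary and a set $H\subseteq D$ define a Petri net. Its places are the pairs $(x,q)\in D\times Q$ and $(x,b)\in D\times\mathbb B$. Consider a triple $(x,\tau,o)$ with $\tau=(q,(\sigma,d),b,q',b')$, where $x\in H$ or $b=b'$. It gives a net transition that consumes tokens from $(x,q)$ and $(x,b)$, and produces tokens on $(x,b')$ and, if $o\ne\bot$, on $o$. Initially there are $m$ tokens on $(n_b,q^0)$ and one on each $(x,0)$. For $m=*$, we start with one token on $(n_b,q^0)$ and add a transition that produces more. We evaluate $F$ on markings by reading tokens on $D\times Q$ as machines.

We claim that a $k$-register-bounded run on $G$ reaches $F$ if and only if the net reaches $F$ for some small $D$ and some $H\subseteq D$ with $|H|\le k$.

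Given a run, let $H$ be the set of nodes with modifying steps. Let $D$ consist of $H$, the external nodes, and one satisfying node for each atom of $F$ that holds at the end. Registers outside $H$ always hold $0$. Go through the steps at nodes of $D$ in order. For each, fire the net transition of the $D$-walk that it starts, or the $\bot$-transition if the machine never arrives in $D$ again. Each firing is enabled, and the last marking describes exactly the machines that end in $D$.

Conversely, simulate each firing by a whole $D$-walk. For a $\bot$-transition, take one step and never move that machine again. Only registers in $H$ change, and the abandoned machines cannot falsify $F$. This proves the claim.

\emph{Computing the summaries.} We use two facts. First, let $G=K[G_1,\ldots,G_s]$, and let $D$ contain all nodes of $K$. A walk can pass from one piece to another only at a node of $K$. Hence the triples of $\summ(G,D)$ are those of the summaries of $K,G_1,\ldots,G_s$, each taken with respect to its own nodes in $D$.

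Second, if $D'\subseteq D$ contains the external nodes, then $\summ(G,D')$ is computable from $\summ(G,D)$ in polynomial time. Indeed, the $D'$-walks are the concatenations of $D$-walks that start and end in $D'$, meet at nodes of $D\setminus D'$ with matching states, and in which each walk but the first starts by reading and writing $0$.

For a rule, we thus choose a summary with a small node set for each $v_i$, join these with the summary of $K$, and restrict the result to any small set. Every $\summ(G,D)$ with small $D$ arises in this way: on $G_i$, use its external nodes together with its nodes in $D$. Up to renaming nodes, these summaries have polynomial size. So iteration computes all of them, for all variables, in exponential time.

\emph{Analyzing the nets.} There are exponentially many nets, each of polynomial size. For given $m$, a net has at most $2^{|D|}(m+1)^{|D||Q|}$ reachable markings, which we explore. For $m=*$, note that a marking satisfies $F$ if and only if it covers a marking with at most $|F|$ tokens that satisfies $F$. We enumerate those markings and use the fact that Petri net coverability is in \EXPS~\cite{Rackoff}.
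\end{proof}

\subsection{Correctness and complexity}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For given $m$, apply Proposition~\ref{prop:fragments} with $B$ from~\eqref{eq:B}. By Proposition~\ref{prop:visits}, this decides the problem. Since $B\le2^{\mathrm{poly}(n)}$, the time is doubly exponential.

For $m=*$, let $B^*$ be the value of $B$ for $\ell=\ell_\nu$, which does not depend on $m$. By Proposition~\ref{prop:visits}, it suffices to consider runs with at most $B^*$ steps at each node. In such a run at most $B^*$ machines move, because each takes its first step at $n_b$. Idle machines can be added, and can be removed unless they are witnesses. So we may take $m=B^*+|F|$ in Proposition~\ref{prop:fragments}. As $\ell_\nu\le(z2^k)^{(2\nu+3)^\nu}$, the number $B^*$ is at most doubly exponential, and the time is triply exponential.

If $k=0$, then $\nu=0$ and $\ell=\ell_0=z$. Both $B$ and $B^*$ are then polynomial, and the time is exponential.
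\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:table}]
A reversal bound can be built into the machine in polynomial time. The new machine stores its last direction and its number of reversals, and cannot exceed $r$ reversals. Each set of states in $F$ is replaced by its preimage. The first two rows now follow from Proposition~\ref{prop:registers}. On acyclic graphs, every run of $m$ copies of the new machine is $(0,m(r+1))$-write-bounded. So the third row, for given $m$, follows from the case $k=0$ above.
\end{proof}

\section{Lower Bounds}

The following three propositions complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:table}. They use only paths. We identify a nonempty word with the path that it labels. A context-free grammar for a set of nonempty words becomes an SPGG in polynomial time, by conversion to Chomsky normal form.

\subsection{A given number of machines}

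\begin{proposition}
The verification problem for SPGGs is \EXP-hard, for given $m$ and for $m=*$, even if the machine only moves forward and only reads and writes $0$.
\end{proposition}

\begin{proof}
Given a context-free grammar for a language $L$ and finite automata $\mc A_1,\ldots,\mc A_m$, it is \EXP-hard to decide whether $L\cap\bigcap_i\mc L(\mc A_i)$ is nonempty; see~\cite[proof of Proposition~2.4]{HLMS}. Take an SPGG for ${\vdash}L{\dashv}$, where $\vdash$ and $\dashv$ are new letters. On $\vdash$, the machine chooses an index $i$ and starts to simulate $\mc A_i$. On $\dashv$, it enters a state $f_i$ if $\mc A_i$ is in an accepting state. The atom $(\{f_1\},\ldots,\{f_m\})$ is reachable, with $m$ or with arbitrarily many machines, exactly when the intersection is nonempty.
\end{proof}

\subsection{Arbitrarily many machines}

\begin{proposition}
For $m=*$, the register-bounded verification problem for SPGGs is \EXPS-hard, even if the grammar generates one path and the machine never makes more than one reversal.
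\end{proposition}

\begin{proof}
Consider a program with control states $P$, counters over $\mathbb N$, and instructions $\theta=(p,\mathit{op},p')$, where $\mathit{op}$ increments or decrements one counter. It is \EXPS-hard to decide whether a state $p_f$ is reachable from a state $p_0$ with all counters initially zero~\cite{Lipton}.

Take a path whose nodes are, in order, $n_b$, a node $x_p$ for each $p\in P$, a node $y_\theta$ for each instruction, and a last node $n_e$. Let $k$ be the number of nodes, so that every run is $k$-register-bounded. The machine stores its position in its state. To \emph{take} at a node is to read $1$ and write $0$. To \emph{put} is to read $0$ and write $1$. All other steps accept either value and leave it unchanged. The machine first moves forward and performs one of these jobs.
\begin{compactitem}
\item Put at $n_b$, put at $x_{p_0}$, and stop.
\item Take at $x_{p_f}$, enter the state $f$, and stop.
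\item For some $\theta=(p,\mathit{op},p')$, take at $x_p$ and put at $y_\theta$. If $\mathit{op}$ increments a counter $c$, continue to $n_e$ as a \emph{unit of $c$}. Otherwise stop.
\item Go to $n_e$ as a \emph{helper}.
\end{compactitem}
From $n_e$, the machine may move backward and perform one more job. For some $\theta=(p,\mathit{op},p')$, it takes at $y_\theta$, puts at $x_{p'}$, and stops. A helper may do this if $\mathit{op}$ is an increment. A unit of $c$ may do this if $\mathit{op}$ decrements $c$. The machine has polynomial size. Let $F=(\{f\})$.

A computation of the program that reaches $p_f$ is simulated job by job, with the value of $c$ equal to the number of its units waiting at $n_e$.

Conversely, consider a run that reaches $F$. The register of $n_b$ is never reset, so the first job is performed only once. It creates a single token, which is always either in a register or carried by a machine between a take and a put. The token visits nodes $x_{p_0},y_{\theta_1},x_{p_1},\ldots,x_{p_f}$, where $\theta_i$ leads from $p_{i-1}$ to $p_i$. Each decrement of $c$ in this sequence is completed by a machine that took part in an earlier increment of $c$. Each machine performs at most one job in each direction, so distinct decrements are matched with distinct increments. No counter becomes negative, and $p_f$ is reachable.
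\end{proof}

\begin{proposition}\label{prop:undec}
For $m=*$, the verification problem for SPGGs is undecidable. This holds for a fixed machine with three states that only moves forward and never changes a register from $1$ to $0$.
\end{proposition}

\begin{proof}
Schmitz and Zetzsche~\cite[Theorem~1]{SZ} consider pushdown automata with one counter over $\mathbb N$ that can be incremented ($+$), decremented ($-$) and reset to zero ($\mathsf r$). They prove that reachability of a control state, from the empty stack and counter value zero, is undecidable. For a word $w=w_1\ldots w_h$ over $\{+,-,\mathsf r\}$, let $c_j\in\mathbb Z$ be the result of applying $w_1\ldots w_j$ to $0$. Call $w$ \emph{valid} if all $c_j\ge0$. If the counter is ignored, the sequences of counter instructions that lead to a given control state form an effectively context-free language. So it is undecidable whether a context-free language $L$ contains a valid word.

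Take an SPGG for $L{\dashv}$ and the property $F=(\{f\})$. The machine has states $q^0,q^1,f$. Its transitions all move forward. They are listed below as (state, value read) $\mapsto$ (new state, value written), where $q\in\{q^0,q^1\}$ and $b\in\mathbb B$:
\[
\begin{array}{c|lll}
+ & (q^0,0)\mapsto(q^1,1) & (q^0,1)\mapsto(q^0,1) & (q^1,b)\mapsto(q^1,b)\\
- & (q^1,0)\mapsto(q^0,1) & (q,1)\mapsto(q,1)\\
\mathsf r & (q,0)\mapsto(q^0,0)\\
\dashv & (q,0)\mapsto(f,0)
\end{array}
\]
We show that $F$ is reachable on the path $w{\dashv}$, with nodes $x_0,\ldots,x_{h+1}$, if and only if $w$ is valid.

If $w$ is valid, move $h+1$ machines along the path together, one edge at a time. Let a machine in state $q^0$ go first on $+$, and a machine in state $q^1$ go first on $-$. By induction, exactly $c_j$ machines arrive at $x_j$ in state $q^1$, and the machine that has to go first always exists. The last edge leads to $f$.

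Conversely, take a run that reaches $F$. Let $a_j$ be the number of machines that arrive at $x_j$ in state $q^1$ during the run, with $a_0=0$. If $w_j=+$, at most one machine switches to $q^1$, since it sets the register permanently. So $a_j\le a_{j-1}+1$. If $w_j=\mathsf r$, then $a_j=0$. If $w_j=-$, some machine crosses this edge, because $f$ is reached. The first one to do so reads $0$ and switches from $q^1$ to $q^0$, and no machine switches to $q^1$. So $a_j\le a_{j-1}-1$. By induction, $0\le a_j\le c_j$ for all $j$, and $w$ is valid.
\end{proof}

\noindent\textit{Remark.}
The decidability statement of Theorem~\ref{thm:main} fails if any one of (B1)--(B3) is omitted. Without (B3), every run qualifies with no step marked. Without (B2), every run of $m$ machines qualifies for $t=m$, with all steps marked. Without (B1), every run of the machine of Proposition~\ref{prop:undec} qualifies for $k=0$ and $t=1$, with the modifying steps marked, so the case $m=*$ becomes undecidable.

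\section{Conclusion}

We have shown that reachability for concurrent machines on the graphs of an HR grammar is decidable along write-bounded runs, for any number of machines. The proof rests on a bound on the number of steps at a node that holds on every graph. For grammars of acyclic graphs and unary bounds, we have also classified all combinations of bounds on machines, reversals and registers.

We do not know whether the $2$-\EXP{} and $3$-\EXP{} bounds of Theorem~\ref{thm:main} are optimal when both $k$ and $t$ are positive. Our lower bounds for the write-bounded problem are \EXP{} for given $m$ and \EXPS{} for $m=*$. Other directions for future work are bounds written in binary and access to remote registers.

\end{document}
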